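# Asymptotic Equivalence for Log-Concave Densities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We compare density estimation with the white noise model when the log-density is concave and lies in a Lipschitz class of order $\alpha\in(0,1]$ on a known convex body in $\mathbf R^d$. For $\alpha=1$ on any convex body, and for every $\alpha$ on a polytope, the two models are asymptotically equivalent if and only if $d\le3$. On a body with $C^2$ boundary of positive curvature they are equivalent if and only if $d\le3$ and $\alpha>(d-1)/4$. In all these cases of equivalence we determine the order of the Le Cam distance up to a logarithmic factor.

**Keywords:** White noise model; Le Cam distance; Log-concave density; Shape restriction; Lipschitz classes

## 1. INTRODUCTION

Much of the theory of shape-restricted estimation is worked out in the white noise model. Kang(1998) proved in that model that the value of a decreasing function at a point can be estimated over all Lipschitz classes of order $\alpha\le1$ at once, with no logarithmic loss. Later work includes Cai, Low and Xia(2013) on monotone and convex functions, and Datta, Mukherjee and Sen(2024) on functions of several variables.

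The usual reason for using white noise, and the one Kang gives, is its asymptotic equivalence with regression and density estimation, due to Brown and Low(1996) and Nussbaum(1996). Those theorems require $\alpha>1/2$, and Brown and Zhang(1998) showed that this cannot be relaxed for a full Lipschitz class. Brown, Carter, Low and Zhang(2004) gave Besov conditions for densities on an interval. Ray and Schmidt-Hieber(2018) found the order of the Le Cam distance there for $1/2<\alpha\le1$, and noted that several variables call for different techniques. In $d$ variables the corresponding condition is smoothness above $d/2$; see Reiß(2008) for regression. No Lipschitz class of order at most one meets it when $d\ge2$.

Kang's theorem shows that a shape restriction can remove an obstacle that is present for a full Lipschitz class. We ask whether it can also remove this one. We consider log-concavity, the standard restriction for multivariate densities; see Cule, Samworth and Stewart(2010). On a polytope it gives equivalence for every $\alpha>0$ when $d\le3$, and for no $\alpha\le 1$ when $d\ge4$. On a smooth, positively curved support the further condition $\alpha>(d-1)/4$ is needed. Han and Wellner(2016) found a related dependence on the support for estimation rates in convex regression. We know of no earlier published equivalence theorem for a multivariate shape-restricted class of densities.

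Dimension three is the delicate case. A convex function with a crease, such as $(x_1-a)_+$, does not have $3/2$ derivatives in $L_2$, so it just fails the smoothness condition. In fact regression on a regular grid of $n$ points in the cube is *not* equivalent to white noise over Lipschitz convex functions when $d=3$. If $a$ lies midway between two grid planes, then $(x_1-a)_+$ and its linear interpolant agree on the grid, while their squared $L_2$ distance is of order $1/n$. Equivalence nevertheless holds for densities. The proof uses a partition whose cells are fitted to the data in size, shape and orientation.

Section 2 describes this partition and states the theorem. Section 3 contains the proof.

## 2. MAIN RESULT

Let $\Omega\subset\mathbf R^d$ be a compact convex set with the origin in its interior. For $0<\alpha\le1$ and $M>0$ let

$$\mathcal F_C(\alpha,M)=\Big\{f=e^{-g}:\ \int_\Omega f=1,\ g\text{ convex},\ |g(x)-g(y)|\le M|x-y|^\alpha\text{ on }\Omega\Big\}.\tag{2.1}$$

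These densities are uniformly bounded above and away from zero. We consider three experiments with this parameter set. In $\mathcal D_n$ we observe $n$ independent variables with density $f$. In $\mathcal P_n$ we observe a Poisson process with intensity $nf$. In $\mathcal G_n$ we observe

$$Y(dx)=2\sqrt{f(x)}\,dx+n^{-1/2}\,W_0(dx),\qquad x\in\Omega,\tag{2.2}$$

where $W_0$ is standard Gaussian white noise.

The deficiency of an experiment $(P_f)$ with respect to $(Q_f)$ is $\inf_K\sup_f\|KP_f-Q_f\|_{TV}$. Here $K$ ranges over Markov kernels and total variation takes values in $[0,1]$. The Le Cam distance $\Delta$ is the larger of the two deficiencies. For losses in $[0,1]$, any procedure in one experiment can be matched in the other up to an error $\Delta$ in risk.

Our kernels use one half of the data to choose a pilot $\hat f=e^{-\hat g}$ in the class. The pilot determines a partition of $\Omega$ as follows. For $x\in\Omega$ and $\xi\in\mathbf R^d$ put

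$$\Gamma(x,\xi)=\hat g(x)-\langle\xi,x\rangle-\min_{y\in\Omega}\{\hat g(y)-\langle\xi,y\rangle\},\qquad\partial_t(x)=\{\xi:\Gamma(x,\xi)\le t\}.\tag{2.3}$$

Thus $\partial_t(x)$ consists of the slopes that support $\hat g$ at $x$ up to an error $t$. For interior $x$ and $t>0$ it is a convex body. John's theorem gives a point $\xi_0$ and a centered ellipsoid $B$ with $\xi_0+B\subset\partial_t(x)\subset\xi_0+dB$. Writing $B^\circ$ for the polar of $B$, define

$$E(x,t)=\frac t{3d}B^\circ.\tag{2.4}$$

For $t\in\{1,\frac12,\frac14,\dots\}$ and $y\in\Omega$ let $\rho_t=t^{1/\alpha}/2$ and $x_t(y)=(1-\rho_t)y$. Let $t(y)$ be the smallest such $t$ with

$$nt^2\,|E(x_t(y),t)|\ge\log n,\tag{2.5}$$

where $|\cdot|$ applied to a set denotes volume. Like Kang's bandwidth rule, this balances a local bias against a standard deviation.

For each $t$, select points $y_i$ with $t(y_i)=t$ one after another, and write $t_i=t$, $x_i=x_t(y_i)$ and $E_i=E(x_i,t)$. A new point must lie outside the sets $y_j+E_j/8$ of all earlier points with the same $t$. We shall see that the selection stops. The sets $y_i+E_i/8$ then cover $\Omega$, and we partition $\Omega$ into Borel *cells*

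$$A_i\subset\Omega\cap(y_i+E_i/8).\tag{2.6}$$

The other half of the data is transformed separately on each cell.

We treat three cases.

* **(A)** $\Omega$ is arbitrary and $\alpha=1$.
* **(B)** $\Omega$ is a polytope and $0<\alpha\le1$.
* **(C)** $d\ge2$, the boundary of $\Omega$ is $C^2$ with positive Gaussian curvature, and $0<\alpha\le1$.

Put $k=d$ in case (B) and $k=1$ otherwise, and let

$$\sigma=\min\{4,\,4\alpha+k\},\qquad\gamma=\frac{\sigma-d}{\sigma+d}.\tag{2.7}$$

**Theorem 2.1.** *In each of the cases (A), (B) and (C), the experiments $\mathcal D_n$ and $\mathcal G_n$ are asymptotically equivalent over $\mathcal F_C(\alpha,M)$ if and only if $\sigma>d$. If $\sigma>d$, there are positive constants $c$ and $C$, depending only on $\Omega$, $\alpha$ and $M$, such that for all large $n$*

$$c\,n^{-\gamma/2}\le\Delta(\mathcal D_n,\mathcal G_n)\le n^{-\gamma/2}(\log n)^C.\tag{2.8}$$

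*If $\sigma=d$ then $\liminf\Delta(\mathcal D_n,\mathcal G_n)>0$. If $\sigma<d$ then $\Delta(\mathcal D_n,\mathcal G_n)\to1$.*

For $\alpha=1$ the rates in dimensions one, two and three are $n^{-3/10}$, $n^{-1/6}$ and $n^{-1/14}$, up to logarithms. The kernels depend on $\alpha$ and $M$. We do not determine whether a logarithmic factor is needed in (2.8).

## 3. PROOF OF THE MAIN RESULT

We first prove nine lemmas. Throughout, $n$ is large and $\ell=\log n$. The constants $c$ and $C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\Omega$, $\alpha$ and $M$.

The first lemma is a coupling. Its proof uses Gaussian interpolation, as in Bonis(2020), and the coarse-to-fine order of Komlós, Major and Tusnády(1975). Eldan, Mikulincer and Zhai(2020) give related bounds for the Euclidean norm of the error. We need a bound in each direction.

**Lemma 3.1.** *Let $\mu$ be a measure on $\Omega$ of mass at most $n$, let $\Phi$ be a Borel map from $\Omega$ into the unit ball of some $\mathbf R^D$, and let $p\ge2$. A Poisson process $\Pi$ with intensity $\mu$ and a white noise $W$ with variance measure $\mu$ can be coupled so that, for every $a\in\mathbf R^D$,*

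$$\big\|(\Pi-\mu)(\langle a,\Phi\rangle)-W(\langle a,\Phi\rangle)\big\|_p\lesssim p\,\ell^{3/2}|a|.\tag{3.1}$$

**Proof:** Let $\nu$ be the image of $\mu$ under $\Phi$ and let $\Sigma=\int xx^T\nu(dx)$. Its eigenvalues are at most $n$. Put $J=\lceil\log_2n\rceil$ and $\lambda_j=2^{1-j}n$. For $1\le j\le J$ let $Q_j$ be the spectral projection of $\Sigma$ for $(\lambda_j/2,\lambda_j]$, and let $Q_{J+1}$ be the projection for $[0,\lambda_{J+1}]$.

For $0\le t\le1$ let $X_t$ be the sum of a centered compound Poisson vector with Lévy measure $(1-t)\nu$ and an independent vector $Z_t\sim N(0,C_t)$, where $C_t=pI+t\Sigma$. For smooth compactly supported $F$,

$$\frac d{dt}\mathbb EF(X_t)=-\int\mathbb E\Big[F(X_t+x)-F(X_t)-\langle\nabla F(X_t),x\rangle-\tfrac12x^T\nabla^2F(X_t)x\Big]\nu(dx).$$

Join $0$ to $x$ by the path $u_{j,s}=(Q_1+\dots+Q_{j-1}+sQ_j)x$, $0\le s\le1$. The bracket equals

$$\sum_j\int_0^1\big\langle\nabla F(X_t+u_{j,s})-\nabla F(X_t)-\nabla^2F(X_t)u_{j,s},\ Q_jx\big\rangle\,ds.$$

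Write $\zeta(u)=\langle u,C_t^{-1}Z_t\rangle$ and $R(u)=\exp\{\zeta(u)-\mathbb E\zeta(u)^2/2\}-1-\zeta(u)$. The Gaussian shift formula and integration by parts give

$$\frac d{dt}\mathbb EF(X_t)=\mathbb E\langle\nabla F(X_t),V_t\rangle,\qquad V_t=\sum_jV_{t,j},\quad V_{t,j}=-\iint R(u_{j,s})\,Q_jx\,ds\,\nu(dx).\tag{3.2}$$

By Nelson(1973), the Ornstein–Uhlenbeck operator with correlation $p^{-1/2}$ is a contraction from $L_2$ to $L_p$. It sends $R(\sqrt p\,u)$ to $R(u)$. If $|u|,|u'|\le1$ and $r=\langle u,C_t^{-1}u'\rangle$, then $|pr|\le1$ and

$$0\le\mathbb ER(\sqrt p\,u)R(\sqrt p\,u')=e^{pr}-1-pr\le p^2r^2.$$

Take $u=u_{j,s}$, and let $u'$ be the corresponding vector for $(x',s')$. Since the projections commute with $\Sigma$, we have $\int r^2\nu(dx')\le\max_\lambda\lambda/(p+t\lambda)^2$. The maximum is over the eigenvalues in the first $j$ blocks. Also $\int\langle a,Q_jx\rangle^2\nu(dx)\le\lambda_j|Q_ja|^2$. Schur's test for the symmetric kernel $r^2$ now yields

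$$\|\langle a,V_{t,j}\rangle\|_p^2\le p^2|Q_ja|^2\max_\lambda\frac{\lambda_j\lambda}{(p+t\lambda)^2}\le2p^2|Q_ja|^2\min(n,1/t)^2.$$

The last step uses $\lambda_j<2\lambda$ for $j\le J$, and $\lambda_{J+1}\le1$. Summing over $j$ and integrating, we obtain

$$\int_0^1\|\langle a,V_t\rangle\|_p\,dt\lesssim p\,\ell^{3/2}|a|.\tag{3.3}$$

By (3.2), the laws of $X_t$ form a weakly continuous solution of the continuity equation with the square integrable velocity $b_t(x)=\mathbb E[V_t\mid X_t=x]$. Under these conditions there is a random absolutely continuous path $\tilde X_t$ with the same marginal laws and with $d\tilde X_t/dt=b_t(\tilde X_t)$. This is the superposition principle, Theorem 8.2.1 of Ambrosio, Gigli and Savaré(2008). By Jensen's inequality, (3.3) bounds $\|\langle a,\tilde X_1-\tilde X_0\rangle\|_p$.

Using conditional distributions, enlarge the probability space so that $\tilde X_0=(\Pi-\mu)(\Phi)+\sqrt p\,Z$ and $\tilde X_1=W(\Phi)+\sqrt p\,Z'$, where $Z$ and $Z'$ are standard normal vectors. They contribute at most $Cp|a|$ to (3.1). □

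Say that a family of functions on $A\subset\Omega$ has *width* at most $\tau$ if there is one Borel map $\Phi$ from $A$ into a Euclidean unit ball such that each member can be written as

$$h=\langle a,\Phi\rangle+e,\qquad|a|\le\tau,\quad\sup_A|e|\le\tau,\quad n\int_Ae^2\le\tau^2.\tag{3.4}$$

This is an approximate form of the factorization norm used in discrepancy theory by Matoušek, Nikolov and Talwar(2020). Sums from two families of widths $\tau_1$ and $\tau_2$ form a family of width at most $2(\tau_1+\tau_2)$.

**Lemma 3.2.** *Fix $\hat f$ in the class and a Borel set $A\subset\Omega$ with $nt^2|A|\lesssim\ell$, where $t\le1$. Consider a set of densities $f$ for which the functions $h=\log(f/\hat f)$ satisfy $|h|\lesssim t$ on $A$ and have width at most $\tau$ there, with $\tau\ge t$. Then there are kernels in both directions between the restrictions of $\mathcal P_n$ and $\mathcal G_n$ to $A$ whose squared Hellinger error is at most $C\ell^5\tau^2$ for all these $f$.*

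**Proof:** Let $d\mu=n\hat f1_A\,dx$ and $W(u)=n\int_Au\hat f^{1/2}(dY-2\hat f^{1/2}dx)$. Under $\hat f$ this is white noise with variance measure $\mu$. With $\tilde h=2(e^{h/2}-1)$, the likelihood ratios of $f$ to $\hat f$ satisfy

$$\log L_P=(\Pi-\mu)(h)-\int(e^h-1-h)\,d\mu,\qquad\log L_G=W(\tilde h)-\tfrac12\int\tilde h^2d\mu.$$

Let $\mathbb P$ be the coupling of Lemma 3.1 with $p=\ell$. The term $e$ in (3.4) contributes at most $Cp\tau$ in $L_p$ to either stochastic integral, by Bernstein's inequality. Moreover $\|W(h-\tilde h)\|_p\lesssim\ell t$, and the deterministic terms differ by at most $C\int|h|^3d\mu\lesssim\ell t$. Hence $\|\log L_P-\log L_G\|_p\lesssim\ell^{5/2}\tau$.

For $q=p/(p-2)$, the Poisson and Gaussian moment formulas bound $\mathbb EL_P^q$ and $\mathbb EL_G^q$ by $\exp\{C(q-1)\int h^2d\mu\}\lesssim1$. By Hölder's inequality,

$$\mathbb E\big(\sqrt{L_P}-\sqrt{L_G}\big)^2\le\mathbb E\big[(L_P+L_G)(\log L_P-\log L_G)^2\big]\lesssim\ell^5\tau^2.$$

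Take as kernel the conditional law of $W$ given $\Pi$ under $\mathbb P$. Its output under $f$ is the $W$-marginal of $L_P\mathbb P$, while the target is the $W$-marginal of $L_G\mathbb P$. Taking marginals does not increase Hellinger distance. The other direction is the same. □

For $e^{-g}$ and $e^{-\hat g}$ in the class, call $g$ *close* to $\hat g$ if

$$\min_T|g-\hat g|\le C_0\sqrt{\ell/(n|T|)}\quad\text{for every ellipsoid }T\subset\Omega.\tag{3.5}$$

**Lemma 3.3.** *For a suitable constant $C_0$, each of $\mathcal P_n$ and $\mathcal G_n$ admits a pilot with finitely many values in the class such that, under every $f=e^{-g}$, the function $g$ is close to $\hat g$ with probability at least $1-1/n$.*

**Proof:** The functions are uniformly bounded, so we need only consider $|T|\ge\ell/n$. Such an ellipsoid has all axes of length at least $c/n$. It therefore contains a simplex $T'$ with vertices in $n^{-2}\mathbf Z^d$ and $|T'|\ge c|T|$. There are at most $n^C$ of these simplices.

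Put $F=f$ in $\mathcal P_n$ and $F=2\sqrt f$ in $\mathcal G_n$. By Bernstein's inequality and a union bound, with probability at least $1-1/n$ the observed averages over all $T'$ are within $C\{\ell/(n|T'|)\}^{1/2}$ of the averages of $F$. Fix a finite $1/n$-net of the class in the supremum norm. Choose its first member that fits all observed averages within twice this tolerance, or a fixed member if none does.

On the above event some member fits. The average of $F-\hat F$ over $T'$ is then at most three times the tolerance in absolute value, and it is attained at a point of $T'$. Since $|F-\hat F|\asymp|g-\hat g|$, this gives (3.5). □

We now fix $\hat g$ and study the partition.

**Lemma 3.4.** *Let $y\in\Omega$, $x=x_t(y)$, $\rho=\rho_t$ and $E=E(x,t)$. Let $\xi_0$ and $B$ be as in Section 2, and put $\Lambda(z)=\hat g(x)+\langle\xi_0,z-x\rangle$.*

*(a) We have $x+E\subset\Omega$, $|\hat g-\Lambda|\le t$ on $x+E$, and $|E||B|\asymp t^d$.*

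*(b) Every $\xi\in\partial_t(x)$ satisfies $|\xi|\lesssim t/\rho$, and $E$ contains the centered ball of radius $c\rho$.*

*(c) The number $t(y)$ exists. For $t=t(y)$ we have $nt^2|E|\asymp\ell$ and $n^{-1/2}\lesssim t\lesssim(\ell/n)^{\alpha/(2\alpha+d)}$.*

*(d) If $t=t(y)$ and $g$ is close to $\hat g$, then $|g-\Lambda|\lesssim t$ on $\Omega\cap(y+E/4)$. If $\alpha=1$, the same holds on all of $y+E/4$ for a convex $M$-Lipschitz extension of $g$.*

**Proof:** (a) Set $\hat g=+\infty$ outside $\Omega$. We use the standard formula

$$\max_{\xi\in\partial_t(x)}\langle\xi,z\rangle=\inf_{s>0}\frac{\hat g(x+sz)-\hat g(x)+t}s;$$

see Rockafellar(1970), Section 23. Put $\phi(z)=(\hat g-\Lambda)(x+z)$ and take $z$ on the boundary of $tB^\circ$. Since $\partial_t(x)\subset\xi_0+dB$, there is an $s>0$ with $\phi(sz)+t\le2dts$. The exact subgradients at $x$ also lie in $\xi_0+dB$, so $\phi(rz)\ge-dtr$ for all $r\ge0$. It follows that $s\ge1/(3d)$. By convexity, $|\phi(rz)|\le2dtr\le t$ for $0\le r\le1/(3d)$. The volume relation holds because $|B||B^\circ|$ is constant.

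(b) If $x\pm z\in\Omega$ and $\xi\in\partial_t(x)$, then

$$|\langle\xi,z\rangle|\le M|z|^\alpha+t.\tag{3.6}$$

The distance from $x$ to the boundary is at least $c\rho$, so $|\xi|\lesssim t/\rho$. The claim about $E$ follows by polarity.

(c) By (b), condition (2.5) holds at $t=1$. By (a), it fails for $t<cn^{-1/2}$. Hence $t=t(y)$ exists. Let $x'=x_{t/2}(y)$. Then $|x-x'|\lesssim\rho$, and (b) gives $\partial_{t/2}(x')\subset\partial_{Ct}(x)$. The function $\Gamma(x,\cdot)$ is convex with minimum zero, so $|\partial_{Ct}(x)|\le C^d|\partial_t(x)|$. By (a) we conclude that $|E|\lesssim|E(x',t/2)|$. Since (2.5) fails at $t/2$, we have $nt^2|E|\asymp\ell$. The upper bound on $t$ follows from $|E|\gtrsim\rho^d$.

(d) The function $v(z)=(g-\Lambda)(x+z)$ is convex on $E$. By (3.5), (a) and (c), every translate of $E/8$ inside $E$ has a point where $|v|\le C_1t$.

For $z\in E/2$, convexity gives $v\ge v(z)$ on one half of $z+E/2$, and that half contains such a translate. Thus $v\le C_1t$ on $E/2$. Next choose $z_0\in E/8$ with $v(z_0)\ge-C_1t$. For $z\in E/4$,

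$$v(z)\ge2v(z_0)-v(2z_0-z)\ge-3C_1t.$$

Finally, multiplication by $1-\rho$ maps $y+E/4$ into $x+E/4$. By (b) and the Lipschitz condition it changes $g-\Lambda$ by at most $Ct$. □

For polytopes we need some notation. Write $\Omega=\{x:s_j(x)\ge0,\ 1\le j\le q\}$, where $s_j$ is affine with unit gradient $a_j$. A *zone* is a nonempty set $\{x:v_j\le s_j(x)<2v_j\text{ for all }j\}$, where the $v_j$ are integer powers of two. Associate with it the ellipsoid $D=\{z:\sum_j\langle a_j,z\rangle^2/v_j^2\le1\}$. For $x$ and $x'$ in the zone,

$$x+D\subset\Omega,\qquad x-x'\in\sqrt q\,D.\tag{3.7}$$

The points at distance at least $n^{-C}$ from the boundary occupy $O(\ell^q)$ zones.

The sets $x_i+E_i$ play the role of the Macbeath regions in the cap coverings of Bárány and Larman(1988). We count them both in $\Omega$ and in the space of slopes. Arya, Arya, da Fonseca and Mount(2022) use this kind of double count for polytope approximation.

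**Lemma 3.5.** *The selection of points in Section 2 stops, and $\sum_it_i^2\le\ell^Cn^{-\gamma}$.*

**Proof:** Fix $t$ and consider any finite initial part of the selection. Write $\xi_i$, $B_i$ and $\Lambda_i$ for the objects belonging to $x_i$, and $\|\cdot\|_i$ for the norm with unit ball $E_i$. For $\xi\in\xi_i+B_i/2$ we have

$$\Gamma(x,\xi)\ge t\Big(\frac{\|x-x_i\|_i}{6d}-1\Big)\ \text{ on }\Omega,\qquad\Gamma(x,\xi)\le3t\ \text{ on }x_i+E_i.\tag{3.8}$$

For the first bound, note that $\xi+b\in\partial_t(x_i)$ for every $b\in B_i/2$. Hence $\Gamma(x,\xi)\ge\langle b,x-x_i\rangle-t$, and we maximize over $b$. The second follows from Lemma 3.4(a) and the identity

$$\Gamma(x,\xi)=\Gamma(x_i,\xi)+(\hat g-\Lambda_i)(x)-\langle\xi-\xi_i,x-x_i\rangle.$$

We claim that the families $\{\xi_i+B_i/2\}$ and $\{x_i+E_i/2\}$ both have bounded overlap. If the $i$th and $j$th sets of the first family meet, (3.8) gives $x_j+E_j\subset x_i+24dE_i$, and likewise with $i$ and $j$ exchanged.

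Suppose instead that the $i$th and $j$th sets of the second family contain a point $x$. For $\xi\in\xi_j+B_j/2$ and $z\in E_i/2$,

$$\langle\xi,z\rangle\le\hat g(x+z)-\hat g(x)+3t\le\langle\xi_i,z\rangle+5t.$$

So $B_j\subset CB_i$ and hence $E_i\subset CE_j$. Again $i$ and $j$ may be exchanged.

In either family, then, sets with a common point have mutually comparable $E_i$, and their centers satisfy $\|x_i-x_j\|_i\le C$. By construction $\|x_j-x_i\|_i>1/16$ for $i<j$. Comparing volumes proves the claim.

Next we divide the points into at most $\ell^C$ groups. Each group will have a number $r$, with $t\lesssim r^\alpha\lesssim1$, such that

$$\Big|\bigcup(x_i+E_i)\Big|\lesssim r^k,\qquad\Big|\bigcup\partial_t(x_i)\Big|\lesssim r^{d(\alpha-1)}.\tag{3.9}$$

In cases (A) and (C), group the $x_i$ by the dyadic size $r\gtrsim\rho_t$ of their distance to the boundary. This distance is concave and nonnegative on $\Omega$, and $E_i$ is symmetric. So $x_i+E_i$ lies within $Cr$ of the boundary, which gives the first bound. The second follows from (3.6).

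In case (B), group the $x_i$ by zones. Let $r$ be the geometric mean of the semi-axes $r_1,\dots,r_d$ of $D$, each of which is at least $c\rho_t$. Symmetry gives $E_i\subset2\sqrt qD$, so the first bound follows from (3.7). By (3.6), the component of a slope along the $j$th axis of $D$ is at most $Cr_j^{\alpha-1}$ in absolute value. This gives the second bound.

Suppose a group has $m$ points. Bounded overlap, (3.9) and Lemma 3.4(a),(c) imply

$$mt^2\lesssim\ell\,\min\Big\{nr^kt^4,\ \frac{r^{d(\alpha-1)}}{nt^d}\Big\}.$$

Put $s=4\alpha+k$. We bound the minimum in two ways: by using $t\lesssim r^\alpha$ in its first term, and by the geometric mean with weights $d/(d+4)$ and $4/(d+4)$. Thus

$$mt^2\lesssim\ell\,\min\Big\{nr^s,\ n^{-\frac{4-d}{4+d}}\,r^{\frac{d(s-4)}{d+4}}\Big\}.\tag{3.10}$$

If $s\ge4$, the second term is at most $Cn^{-\gamma}$. If $s<4$, the first term increases with $r$ and the second decreases, and both equal $n^{-\gamma}$ at $r=n^{-2/(s+d)}$. Summing over the groups and the $O(\ell)$ values of $t$ proves the lemma. □

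The next two lemmas bound the width on a cell.

**Lemma 3.6.** *Let $d\le3$. There is a $c_0\in(0,1)$ such that every symmetric convex body $S$ admits a Borel map $\Phi$ from $c_0S$ into a Euclidean unit ball with the following property. If $\psi$ is convex on $S$ and $|\psi|\le\theta$, then $\sup_{c_0S}|\psi-\langle a,\Phi\rangle|\lesssim\theta/n$ for some $a$ with $|a|\lesssim\ell\theta$.*

**Proof:** By John's theorem we may assume, after a linear map, that $S\supset[-2d-2,2d+2]^d$ and $c_0S\subset[-\frac12,\frac12)^d$. Then $\psi$ is $C\theta$-Lipschitz on $[-d-1,d+1]^d$.

Let $J$ be a dyadic subcube of $[-\frac12,\frac12)^d$ with side $s$ and center $c_J$. Let $L_J$ be an affine function supporting $\psi$ at $c_J$, and put $\theta_J=\sup_J(\psi-L_J)$. Clearly $\theta_J\lesssim\theta s$. Since $J$ lies in the convex hull of the points $c_J\pm ds\,\mathbf e_i$, where the $\mathbf e_i$ are the coordinate vectors,

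$$\theta_J\le\sum_{i=1}^d\{\psi(c_J+ds\,\mathbf e_i)+\psi(c_J-ds\,\mathbf e_i)-2\psi(c_J)\}.$$

Along a row of cubes in direction $i$, the $i$th terms telescope to at most $C\theta s$. There are $s^{1-d}$ rows. Summing over the cubes of side $s$, we get $\sum\theta_J\lesssim\theta s^{2-d}$ and therefore

$$\sum_J\theta_J^2\lesssim\theta^2s^{3-d}\le\theta^2.\tag{3.11}$$

Use the levels $0,\dots,\lceil\log_2n\rceil$. Up to an error $C\theta/n$, the function $\psi$ equals $\sum_J(L_J-L_{J'})1_J$, where $J'$ is the parent of $J$ and $L_{J'}=0$ at level zero. Expand each term in the functions $1_J$ and $1_J(x-c_J)/s$. By (3.11) the squared coefficients sum to at most $C\ell\theta^2$. The vector of all these functions has squared length at most $C\ell$ at every point. Normalizing it gives $\Phi$. □

**Lemma 3.7.** *Suppose $\sigma>d$. On the cell $A_i$, the functions $\hat g-g$ with $g$ close to $\hat g$ have width at most $\ell^Ct_i$.*

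**Proof:** Drop the index $i$, except that we write $y_0$ for $y_i$. Since $\hat g$ is close to itself, it suffices to treat the convex functions $\psi=g-\Lambda$. By Lemma 3.4(d) they are bounded by $Ct$ on $K=\Omega\cap(y_0+E/4)$. Any part of $A$ of volume $O(1/n)$ can therefore be assigned to the remainder $e$ in (3.4).

We cover the rest of $A$ by disjoint Borel pieces $P\subset y_P+c_0S_P$, chosen independently of $g$. They will be such that $\psi$ is convex and $|\psi-\psi(y_P)|\le\theta_P$ on $y_P+S_P$. Concatenate the maps from Lemma 3.6, setting each to zero outside its piece. This shows that

$$\sum_P\{\psi-\psi(y_P)\}1_P\quad\text{has width at most}\quad C\ell\Big(\sum_P\theta_P^2\Big)^{1/2}.\tag{3.12}$$

It remains to choose the pieces and to treat the step function $\sum_P\psi(y_P)1_P$.

In case (A), extend $g$ as in Lemma 3.4(d) and use a bounded number of pieces with $S_P=E/8$ and $y_P\in A$. In case (B), discard the points within $1/n$ of the boundary and split the rest of $A$ into zones. By (3.7), each zone needs a bounded number of pieces with $S_P=D\cap(E/8)$ and $y_P\in P$. In both cases there are at most $\ell^C$ pieces, and $\theta_P$ and $|\psi(y_P)|$ are at most $Ct$. The result follows.

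Consider case (C). Let $N$ be the square of the gauge function of $\Omega$, and put $u=1-N$. The gradient $\nabla N$ is homogeneous of degree one, and the curvature assumption gives

$$N(y+z)-N(y)-\langle\nabla N(y),z\rangle\asymp|z|^2.\tag{3.13}$$

For $y\in K$ and $z\in E$, both points $(1-\rho)y\pm z/2$ lie in $\Omega$. Hence

$$|\langle\nabla N(y),z\rangle|+|z|^2\lesssim u(y)+\rho.\tag{3.14}$$

Put $u_0=c_1\rho$. Define layers $Z_0=\{u\ge u_0\}$ and $Z_j=\{4^{-j}u_0\le u<4^{1-j}u_0\}$ for $j\ge1$. Only $j\le\log_2n$ need be considered. For $y\in Z_j$ with $j\ge1$, let $y'\in Z_{j-1}$ be the point of the segment $[0,y]$ with $u(y')=4u(y)$. Then $|y-y'|\lesssim u(y)$. Let $A^*$ be the union of $A$ and its iterated images under this map. For small $c_1$, Lemma 3.4(b) gives $A^*\subset y_0+3E/16$.

For $y\in A^*\cap Z_j$ define

$$S_y=\{z\in c_22^{-j}E:\ |\langle\nabla N(y),z\rangle|\le u(y)/2\}.$$

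Choose $c_2$ small. By (3.13) and (3.14) we then have $y+S_y\subset K$, and $S_y=c_2E$ when $j=0$. For $j\ge1$ we have $2S_y\subset S_{y'}$.

Let $\theta_j$ be the supremum of $\psi(y+z)-\psi(y)$ over $y\in A^*\cap Z_j$, $z\in S_y$ and all our functions $\psi$. By convexity and symmetry it also bounds the absolute value of this difference. By Lemma 3.4(b), $\psi$ has a bounded Lipschitz constant of order $\alpha$ at distances below $C\rho$. Therefore

$$\psi(y+z)-\psi(y)\le\psi(y'+z)-\psi(y')+Cu(y)^\alpha\le\tfrac12\theta_{j-1}+C4^{-j\alpha}t.$$

The condition $\sigma>d$ implies $\min(1,2\alpha)\ge(d-1)/2$. Since $\theta_0\lesssim t$, we obtain

$$\theta_j\lesssim(j+1)2^{-j\min(1,2\alpha)}t\lesssim\ell\,2^{-j(d-1)/2}t.\tag{3.15}$$

We now choose pieces in each $A^*\cap Z_j$, with $y_P\in P$ and $S_P=S_{y_P}$. For $j=0$ a bounded number suffices. For $j\ge1$, take a maximal subset that is $\eta2^{-j}$-separated in the norm of $E$, and assign each point to a nearest member. Split each resulting set further, according to the value of $u$, into intervals of length $\eta4^{-j}u_0$. If $y$ and $y+z$ lie in one piece, then $z\in2\eta2^{-j}E$ and

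$$|\langle\nabla N(y),z\rangle|\le|u(y+z)-u(y)|+C|z|^2\lesssim\eta\,u(y).$$

Thus $z\in c_0S_y$ if $\eta$ is a small constant.

To count these pieces, note that the translates of $\eta2^{-j}E/3$ by the separated points are disjoint. By (3.14) they lie in

$$H=(y_0+E)\cap\{|u|\le C2^{-j}\rho\}.$$

If there is any such point, (3.14) also shows that $E$ has diameter $O(\sqrt\rho)$. The derivative of $N$ in the direction $y_0$ is then at least one on $y_0+E$. So each line parallel to $y_0$ meets $H$ in length at most $C2^{-j}\rho$. By Lemma 3.4(b), the projection of $E$ along $y_0$ has volume at most $C|E|/\rho$. Hence $|H|\lesssim2^{-j}|E|$, and layer $j$ has $O(2^{j(d-1)})$ pieces. With (3.15) this gives $\sum_P\theta_P^2\lesssim\ell^3t^2$.

For the step function, call the piece containing $y_P'$ the parent of $P$. Then $\sum_P\psi(y_P)1_P=\sum_Pa_P1_{P^+}$, where $P^+$ is the union of $P$ and its descendants. In layer zero, $a_P=\psi(y_P)$. In layer $j\ge1$, $a_P$ is the difference between $\psi(y_P)$ and the corresponding value for the parent, so $|a_P|\le\theta_{j-1}+C4^{-j\alpha}t$. Again $\sum a_P^2\lesssim\ell^3t^2$. Each point lies in $O(\ell)$ of the sets $P^+$, so the step functions have width at most $C\ell^2t$. □

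The next lemma compares fixed and Poisson sample sizes, in the manner of Low and Zhou(2007).

**Lemma 3.8.** *Let $\beta=(1+\alpha)/(1+\alpha+d)$. Then $\beta>\gamma$ and $\Delta(\mathcal D_n,\mathcal P_n)\lesssim\ell n^{-\beta/2}$.*

**Proof:** For $\alpha<1$ we have $\gamma\le2\alpha/(2\alpha+d)<\beta$. For $\alpha=1$ we have $\gamma=(4-d)/(4+d)<2/(2+d)$.

At distance $r$ from the boundary, the subgradients of $g$ are $O(r^{\alpha-1})$. A histogram $\tilde f$ on the intersections of $\Omega$ with cubes of side $w$ therefore has squared bias at most

$$C\min(w^\alpha,wr^{\alpha-1})^2\le Cw^{1+\alpha}r^{\alpha-1}.$$

The function $r^{\alpha-1}$ is integrable over $\Omega$. For a Poisson sample of size of order $n$, the integrated variance is $O(w^{-d}/n)$. A suitable $w$ gives $\mathbb E\|\tilde f-f\|_2^2\lesssim n^{-\beta}$.

Put $b=\ell\sqrt n$. Split $\mathcal P_{n-b}$ into two independent halves and compute $\tilde f$ from the first. Add to the second a Poisson process with intensity $2b\tilde f$. Given the first half, the squared Hellinger error caused by using $\tilde f$ in place of $f$ is at most $C(b^2/n)\|\tilde f-f\|_2^2$. So $\mathcal P_{n-b}$ reproduces $\mathcal P_{n+b}$ with error $O(\ell n^{-\beta/2})$.

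Up to an error $1/n$, each of $\mathcal D_n$ and $\mathcal P_n$ can be obtained from $\mathcal P_{n+b}$, and can produce $\mathcal P_{n-b}$, by discarding observations. The lemma follows. □

For the lower bound we compare Bayes risks, following Brown and Zhang(1998). As in Ray and Schmidt-Hieber(2018), the prior is not uniform.

**Lemma 3.9.** *For each $n$ let $f_0=e^{-g_0}\in\mathcal F_C(\alpha,M/2)$. Let $U_1,\dots,U_m\subset\Omega$ be disjoint images of the open unit ball under affine maps $T_j$, with diameters tending uniformly to zero. Suppose that $\varepsilon\to0$ and that, uniformly in $j$:*

*(i) $n|U_j|\varepsilon^2\asymp1$, and all axes of $U_j$ have length at least $c\varepsilon^{1/\alpha}$;*

*(ii) on the unit ball, $g_0\circ T_j$ has bounded $C^2$ norm and Hessian at least $c\varepsilon I$.*

*Then $\Delta(\mathcal P_n,\mathcal G_n)\gtrsim\min(1,\sqrt m\,\varepsilon)$. If $m\varepsilon^2\to\infty$, then $\Delta(\mathcal P_n,\mathcal G_n)\to1$.*

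**Proof:** Fix a smooth function $b$, compactly supported in the open unit ball, with $\int b=0$ and $\int b^3>0$. For $\omega\in\{0,1\}^m$ put

$$f_\omega=f_0\Big(1+\sum_j\omega_jh_j\Big),\qquad h_j=\eta\varepsilon\,(b\circ T_j^{-1})/f_0.$$

The $C^2$ norm of $\log(1+h_j)\circ T_j$ is $O(\eta\varepsilon)$. For a small constant $\eta$, condition (ii) therefore preserves log-concavity, and the bound on the axes preserves the Lipschitz condition with constant $M$. So every $f_\omega$ belongs to the class.

Fix $j$, write $h=h_j$, and put $\kappa=n\int h^3f_0\asymp\varepsilon$. Let $X$ and $X'$ be the Poisson and Gaussian log-likelihood ratios for $\omega_j$, under $\omega_j=0$. For purely imaginary $a$,

$$\log\mathbb Ee^{aX}=n\int\{(1+h)^a-1-ah\}f_0,\qquad\log\mathbb Ee^{aX'}=2a(a-1)\,n\int(\sqrt{1+h}-1)^2f_0.$$

By Taylor's formula, their difference is $(2a^3-3a^2+a)\kappa/12+O(\varepsilon^2(1+|a|)^4)$. Characteristic functions are bounded by one, so

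$$\mathbb Ee^{aX}-\mathbb Ee^{aX'}=\frac\kappa{12}(2a^3-3a^2+a)\,\mathbb Ee^{aX'}+O(\varepsilon^2(1+|a|)^8).$$

For a fixed smooth compactly supported $\Psi$, Fourier inversion gives

$$\mathbb E\Psi(X)-\mathbb E\Psi(X')=\frac\kappa{12}\,\mathbb E(2\Psi'''-3\Psi''+\Psi')(X')+O(\varepsilon^2).\tag{3.16}$$

Here $X'\sim N(-v/2,v)$ with $v$ in a compact subset of $(0,\infty)$. For each $v$ the expectation on the right is a nonzero functional of $\Psi$, because its Fourier transform is not identically zero. By compactness, some member of a fixed finite set of functions $\Psi$ makes (3.16) at least $c\varepsilon$ in absolute value.

With $\Theta(s)=\Psi(\log s)$ we have $\Theta(L)=-\int_0^\infty\min(L,s)\Theta''(s)\,ds$. Also $\mathbb E\min(e^X,s)/(1+s)$ is the Bayes error for testing $\omega_j$ when $\omega_j=0$ has prior probability $s/(1+s)$, and similarly for $X'$. Hence, for some prior on $\omega_j$, the Bayes errors in the two experiments differ by at least $c\varepsilon$.

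At least half of these differences have the same sign. Keep those coordinates, fix the others at zero, and call the number kept $m$ again. Write the Bayes errors as $e_j\ge e_j'+c\varepsilon$.

Use the product prior, and let the loss be a nondecreasing function $G$ of the number of wrongly guessed coordinates. The posterior is a product, so coordinatewise Bayes testing is optimal. Its errors are independent Bernoulli variables, with means $e_j$ in one experiment and $e_j'$ in the other. If $m\varepsilon^2\to\infty$, let $G$ jump from zero to one midway between $\sum e_j'$ and $\sum e_j$. By Chebyshev's inequality, the difference of Bayes risks tends to one.

In general, let $G$ rise linearly from zero to one on the interval with endpoints $\sum e_j\pm4\sqrt m$. Put $\delta=\min(c\varepsilon,m^{-1/2})$. For $0\le s\le1$ let $S_s$ be a sum of independent Bernoulli variables with means $e_j-s\delta$, and let $S_s^{(j)}$ omit the $j$th term. By Chebyshev's inequality, $|S_s^{(j)}-\sum_i e_i|\le3\sqrt m$ with probability at least $3/4$. Thus

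$$-\frac d{ds}\mathbb EG(S_s)=\delta\sum_j\mathbb E\{G(S_s^{(j)}+1)-G(S_s^{(j)})\}\ge\frac3{32}\,\delta\sqrt m.$$

Since $e_j'\le e_j-\delta$, the Bayes risks differ by at least this amount. □

**Proof of Theorem 2.1:** Suppose first that $\sigma>d$. Fix a pilot $\hat g$. By Lemmas 3.4 and 3.7, we can apply Lemma 3.2 on every cell, with $\tau=\ell^Ct_i$, to all $g$ close to $\hat g$. In both experiments the observations on different cells are independent. Squared Hellinger distance is subadditive over products, so by Lemma 3.5 the product kernels have total variation error at most

$$\ell^C\Big(\sum_it_i^2\Big)^{1/2}\le\ell^{C'}n^{-\gamma/2}.\tag{3.17}$$

Now consider the three experiments

$$\mathcal P_n\otimes\mathcal P_n,\qquad\mathcal P_n\otimes\mathcal G_n,\qquad\mathcal G_n\otimes\mathcal G_n.$$

Consecutive ones have a factor in common. Keep that factor, compute from it the pilot of Lemma 3.3, and apply the product kernel to the other factor. In either direction the error is at most (3.17) plus $1/n$. By sufficiency, the first and last experiments are equivalent to $\mathcal P_{2n}$ and $\mathcal G_{2n}$. None of this requires $n$ to be an integer. Replacing $n$ by $n/2$ and using Lemma 3.8 proves the upper bound.

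For the remaining claims we apply Lemma 3.9 to three families. In each, $\lambda>0$ is a small constant, and a constant is added to $g_0$ so that $f_0$ is a density. We use the fact that a function of size $O(r^\alpha)$ with ordinary Lipschitz constant $O(r^{\alpha-1})$ has a bounded Lipschitz constant of order $\alpha$.

*The interior.* For any $\Omega$, take $g_0=\lambda|x|^2$, $r=n^{-1/(d+4)}$ and $\varepsilon=r^2$. Let the $U_j$ be $m\asymp r^{-d}$ disjoint balls of radius $r$. Then

$$m\varepsilon^2\asymp n^{-(4-d)/(4+d)}.\tag{3.18}$$

*A vertex.* In case (B), choose a vertex $v$ and a vector $a$ with $\langle a,x-v\rangle\ge2|x-v|$ on $\Omega$. Put $r=n^{-1/(2\alpha+d)}$, $z=(x-v)/r$ and $\chi(x)=(1+|z|^2)^{1/2}-\langle a,z\rangle$. This convex function is at most one on $\Omega$. It is positive on a ball $U_1\subset\Omega$ of radius $cr$ within distance $r$ of $v$. The lemma applies with $g_0=\lambda r^\alpha\chi_+$, $\varepsilon=r^\alpha$ and $m=1$. Then

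$$m\varepsilon^2=n^{-2\alpha/(2\alpha+d)}.\tag{3.19}$$

*A curved boundary.* In case (C), put $r=n^{-2/(4\alpha+1+d)}$. Choose $m\asymp r^{-(d-1)/2}$ boundary points $v_j$ at mutual distances at least $C\sqrt r$. With $N$ as in (3.13), let

$$w_j(x)=\langle\nabla N(v_j),v_j-x\rangle,\qquad\chi_j(x)=\frac{(4r-w_j(x))_+^2}{r^2}-\frac{1-N(x)}r.$$

By (3.13), on $\Omega$ we have $w_j\ge1-N$ and $w_j\gtrsim|x-v_j|^2$. The convex functions $(\chi_j)_+$ therefore have disjoint supports in $\Omega$. They are at most $16$ and are $C/r$-Lipschitz. Take $g_0=\lambda r^\alpha\sum_j(\chi_j)_+$.

Let $U_j$ be centered at $(1-r/2)v_j$, with semi-axis $cr$ along the normal at $v_j$ and semi-axes $c\sqrt r$ in the tangent directions. For small $c$ we have $r/2\le w_j\le3r/2$ on $U_j$. Hence $\chi_j>0$ there, and $U_j\subset\Omega$ by (3.13). On $U_j$,

$$\nabla^2\chi_j=2r^{-2}\,\nabla w_j\nabla w_j^T+r^{-1}\nabla^2N,\qquad\nabla N=\nabla N(v_j)+O(\sqrt r).$$

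So $\chi_j\circ T_j$ has bounded $C^2$ norm and Hessian at least $cI$. The lemma applies with $\varepsilon=r^\alpha$, and

$$m\varepsilon^2\asymp n^{-(4\alpha+1-d)/(4\alpha+1+d)}.\tag{3.20}$$

In each of the cases (A), (B) and (C), one of (3.18), (3.19) and (3.20) reads $m\varepsilon^2\asymp n^{-\gamma}$. Hence $\Delta(\mathcal P_n,\mathcal G_n)\gtrsim\min(1,n^{-\gamma/2})$, and this distance tends to one if $\gamma<0$. Since $\beta>\max(\gamma,0)$, Lemma 3.8 gives the same conclusions for $\Delta(\mathcal D_n,\mathcal G_n)$. □
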